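# PROXIMITY WITHOUT SUBDETERMINANTS FOR RESOURCE ALLOCATION UNDER POLYBASIC BUDGETS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the following allocation problem with many budgets:

$$\text{Maximize } \sum_{i=1}^n c_ix_i \text{ subject to } (f_1(x_1),\dots,f_n(x_n))\in D,\quad 0\le x_i\le u_i,\quad x_i\text{: integers.}$$

Here the $c_i$ are positive integers, the $f_i$ are nonnegative, nondecreasing, continuous and convex, and $D$ is a down-closed polytope. Suppose that $D$ is polybasic, that is, at most two coordinates vary along each edge. We prove that every continuous optimum is then within $\sum_i c_i$, in each coordinate, of an integer optimum. The bound does not involve $D$, $f$ or $u$. If $D$ is not polybasic, no bound independent of $f$ and $u$ exists. For unit weights the sharp bound is $n-1$, and the total distance is below $3n$ when $D$ comes from a supply network with gains. As an application, the problem is solved in time polynomial in $n$, $m$, $\max c_i$ and $\log\max u_i$ when $m$ funds pay the costs and either the funds or the activities have time windows. This includes unweighted preemptive single-machine scheduling with release dates to minimize the number of late jobs, with job multiplicities given in binary.

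## 1. Introduction

Katoh, Ibaraki and Mine [13] studied the following form of the resource allocation problem, in which the convex costs appear in the constraint.

$$\text{(1.1)}\qquad \text{maximize } \sum_{i=1}^n x_i\ \text{ subject to } \sum_{i=1}^n f_i(x_i)\le R,\quad x_i\text{: nonnegative integers.}$$

Their third algorithm rounds a continuous optimum and reaches an integer optimum after $O(n)$ unit changes, whatever the $f_i$ may be.

The general theory of proximity does not explain this. Cook, Gerards, Schrijver and Tardos [4] bound the distance between continuous and integer optima by $n$ times the largest subdeterminant of an integral constraint matrix. The extension to separable convex objectives (Hochbaum and Shanthikumar [12]) and the later refinements [1, 6, 14, 16] also depend on the constraint matrix. The results for polymatroids (e.g., Hochbaum [10]) concern constraints on $x$ itself, with the convex costs in the objective. In (1.1) the feasible region is curved, and even for linear $f_i$ its coefficients are arbitrary. It is the objective that is simple. Polak, Rohwedder and Węgrzycki [17] exploit the same feature in the knapsack problem with small profits. These two single-budget results, [13] and [17], are the closest predecessors of ours. Another single-budget problem, optimization over an $\ell_p$ ball, is treated by Ari and Hildebrand [2].

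In this paper we determine the systems of budgets for which the objective alone controls proximity. Consider

$$\text{(1.2)}\qquad \begin{aligned} Q:\ &\text{maximize } c\cdot x\\ &\text{subject to } f(x)=(f_1(x_1),\dots,f_n(x_n))\in D,\quad 0\le x\le u,\quad x_i\text{: integers,}\end{aligned}$$

where the down-closed polytope $D$ is the set of affordable expenditure vectors and the $c_i$ are positive integers. Let $Q'$ be the problem without the integrality condition.

Following Fujishige, Makino, Takabatake and Kashiwabara [7], we call $D$ *polybasic* if the direction of every edge has at most two nonzero components. All polymatroids are polybasic. So is the set of amounts that a network with capacities and gains can deliver. Our main result is the following dichotomy, under the assumptions on $f$ listed in Section 2.

* If $D$ is polybasic, then for every optimal solution $x'$ of $Q'$ there is an optimal solution $x^*$ of $Q$ with $|x^*_k-x'_k|<\sum_{l\ne k}c_l$ for all $k$ (Theorem 3.2).
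* If $D$ is not polybasic, then for every $c$ the distance can be made arbitrarily large by a choice of $u$ and of affine $f_i$ (Theorem 3.3).

Thus the roles of the objective and the constraints in [4] are interchanged. The first statement applies in particular to linear packing programs over polybasic polytopes, however large their subdeterminants are. For networks we also bound the total distance, by $3n$ in the case of unit weights (Theorem 4.2).

We then give two algorithms. Put $\Delta=\max_i c_i$ and $N=\max\{2,u_1,\dots,u_n\}$. Algorithm 1 applies to any polymatroid and confines each variable to fewer than $2n\Delta$ values. Algorithm 2 solves $Q$ exactly in $O(n^2(\log N)^2+n^2(n+m)^4\Delta^4)$ steps when the costs are paid from $m$ funds and either the funds or the activities have windows. If both have windows, $Q$ is NP-hard.

One case of Algorithm 2 is the scheduling problem $1|r_j,\mathrm{pmtn}|\sum w_jU_j$. The bounds of Lawler [15] and Baptiste [3] for it are polynomial in the number of jobs, and hence exponential when multiplicities are written in binary. Hochbaum and Shamir [11] allow binary multiplicities for jobs of unit length. For arbitrary lengths and $n$ job types we obtain $O(n^6\Delta^4)$ steps. We know of no earlier polynomial bound for this case, even with unit weights.

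## 2. Notations and Basic Concepts

Throughout, $n\ge2$ and the $u_i$ are nonnegative integers. Each $f_i:[0,u_i]\to[0,\infty)$ is continuous, nondecreasing and convex. The polytope $D\subset\mathbb R^n_+$ contains $f(0)$ and is *down-closed*: $0\le y\le y'\in D$ implies $y\in D$. Hence $Q$ and $Q'$ have optimal solutions. An arithmetic operation, a comparison, a rounding and an evaluation of $f_i$ each count as one step. We write $e_i$ for the $i$-th unit vector and apply $\lfloor\cdot\rfloor$ componentwise.

An *exchange vector* has at most one positive and at most one negative component. An *exchange polytope* is a polytope whose edge directions are all exchange vectors. The next two lemmas are elementary forms of the substitution property of such polytopes (see [7] for their general theory). We include proofs for completeness.

**Lemma 2.1.** (a) A down-closed polybasic polytope is an exchange polytope.

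(b) A nonempty intersection of an exchange polytope with a box is an exchange polytope.

**Proof:** (a) Suppose that an edge joins $y$ to $y+\alpha e_i+\beta e_j$, with $i\neq j$ and $\alpha,\beta>0$. The points $y+\alpha e_i$ and $y+\beta e_j$ belong to the polytope and lie off the edge, while their midpoint lies on it. This is impossible.

(b) It suffices to add one inequality $x_k\le t$ or $x_k\ge t$. An edge of the new polytope is either part of an old edge, or the section by $x_k=t$ of a two-dimensional face on which $x_k$ is not constant. In the latter case take two nonparallel edge directions $g,h$ of that face. If one of them has $k$-th component zero, the section is parallel to it. Otherwise scale them so that $g=e_k-\alpha e_i$ and $h=e_k-\beta e_j$, with $\alpha,\beta\ge0$ and $i,j\ne k$. The section is parallel to the exchange vector $g-h=\beta e_j-\alpha e_i$. □

Exchange polytopes are plainly also preserved by passing to a face, by translation, by positive scaling of coordinates, and by replacing a constant coordinate with an interval.

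**Lemma 2.2.** Let $w$ be a vertex maximizing $c\cdot x$ over an exchange polytope $K$. Let $F$ be the face of $K$ on which $x_k$ is largest. Then $c\cdot x$ is maximized over $F$ at a vertex $w'$ with $w'_l\le w_l$ for all $l\ne k$. For the face on which $x_k$ is smallest, the same holds with $w'_l\ge w_l$.

**Proof:** Let $v\notin F$ be a vertex that maximizes $c\cdot x+\theta x_k$ over $K$ for some $\theta\ge0$. Since $v\notin F$, there is a largest such $\theta$. Let $G$ be the optimal face for this $\theta$. The vertex $v$ does not maximize $x_k$ over $G$, for otherwise it would stay optimal for slightly larger $\theta$. Hence an edge of $G$ leads from $v$ to a vertex with larger $x_k$. Its direction is an exchange vector, so no other coordinate increases.

Start from $w$ and repeat this step until a vertex $w'\in F$ is reached. It maximizes some $c\cdot x+\theta x_k$ over $K$, and therefore maximizes $c\cdot x$ over $F$. For the second assertion use $c\cdot x-\theta x_k$. □

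In Section 4 we need the following consequence of Olson's zero-sum theorem.

**Proposition 2.3** (Paat, Weismantel and Weltge [16, Lemma 1]). Let $v^1,\dots,v^r\in\mathbb Z^n$ and $\lambda_1,\dots,\lambda_r\ge0$ with $\sum_k\lambda_k\ge n$. Then there are $\eta_k\in[0,\lambda_k]$, not all zero, such that $\sum_k\eta_kv^k\in\mathbb Z^n$.

## 3. Proximity Theorem

Let $D$ be polybasic and let $x'$ be any optimal solution of $Q'$. Among the optimal solutions of $Q$, choose $x^*$ so that $\|x^*-\lfloor x'\rfloor\|_1$ is least. Put

$$z=x'-x^*,\qquad I=\{i\mid z_i>0\},\qquad J=\{j\mid z_j<0\}.$$

We replace each $f_i$ by its chord between $x_i^*$ and $x_i'$. Let $a_i=(f_i(x'_i)-f_i(x^*_i))/z_i\ge0$ if $z_i\ne0$, and let $a_i=0$ otherwise. Let $B$ be the box with opposite corners $0$ and $z$, and define

$$\text{(3.1)}\qquad K=\{w\in B\mid (f_i(x^*_i)+a_iw_i)_{i=1}^n\in D\}.$$

**Lemma 3.1.** (a) $K$ is an exchange polytope containing $0$, and $z$ is a vertex maximizing $c\cdot w$ over $K$.

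(b) If $w\in K$ and $\lfloor w\rfloor\ne0$, then $c\cdot\lfloor w\rfloor<0$.

**Proof:** Intersect $D$ with the box whose opposite corners are $f(x^*)$ and $f(x')$. Translate and scale the coordinates with $a_i>0$, and replace the other coordinates, which are constant, with intervals. This produces $K$, so $K$ is an exchange polytope by Lemma 2.1. It contains $0$ and $z$, and $z$ is a vertex because it is a corner of $B$.

For $w\in K$, convexity gives $f_i(x^*_i+w_i)\le f_i(x_i^*)+a_iw_i$. Thus $x^*+w$ is feasible in $Q'$, and $c\cdot w\le c\cdot z$. This proves (a).

By monotonicity, $x^*+\lfloor w\rfloor$ is feasible in $Q$. Each $\lfloor w_i\rfloor$ lies between $0$ and $\lfloor z_i\rfloor=\lfloor x'_i\rfloor-x^*_i$. If $\lfloor w\rfloor\neq0$, this solution is therefore strictly closer to $\lfloor x'\rfloor$ than $x^*$ is. It cannot be optimal, which proves (b). □

**Theorem 3.2.** Let $D$ be polybasic. For every optimal solution $x'$ of $Q'$ there is an optimal solution $x^*$ of $Q$ such that

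$$\text{(3.2)}\qquad |x^*_k-x'_k|<\sum_{l\ne k}c_l\qquad(k=1,\dots,n).$$

**Proof:** Take $x^*$ as above. We first show that

(3.3) $K$ has no point $w=\alpha e_i-\beta e_j$ with $i\in I$, $j\in J$, $\alpha\ge c_j$ and $c\cdot w\ge0$.

Given such a point, $K$ would also contain $(c_j/\alpha)w=c_je_i-\beta'e_j$, where $\beta'\le c_i$. Its integer part $c_je_i-\lceil\beta'\rceil e_j$ is nonzero and has nonnegative objective value. This contradicts Lemma 3.1(b).

Next we describe an operation on a face of $K$ containing $0$, together with a vertex maximizing $c\cdot w$ over that face. To *suppress* $k\in I\cup J$ is to pass to the subface $w_k=0$ and to the vertex given by Lemma 2.2. The lemma applies because $0$ is the largest value of $w_k$ for $k\in J$, and the smallest for $k\in I$. Consequently:

* suppressing an index of $J$ increases no other coordinate;
* suppressing an index of $I$ decreases no other coordinate;
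* every vertex obtained satisfies $c\cdot w\ge0$, since its face contains $0$.

In both cases below we start from $K$ and $z$.

*Case 1: (3.2) fails for some $j\in J$.* Suppress the indices of $J\setminus\{j\}$ one at a time. The resulting vertex $w$ has $w_j\le z_j$, so

$$\sum_{i\in I}c_iw_i\ \ge\ c_j|z_j|\ \ge\ c_j\sum_{i\in I}c_i .$$

The middle term is positive, so $I\neq\emptyset$, and some $i\in I$ has $w_i\ge c_j$. Now suppress $I\setminus\{i\}$. The $i$-th coordinate does not decrease, and we obtain a point excluded by (3.3).

*Case 2: (3.2) fails for some $i\in I$.* Suppress $I\setminus\{i\}$. The resulting vertex $w$ has $w_i\ge z_i$.

Suppose that $w_j\le-c_i$ for some $j\in J$. Suppressing $J\setminus\{j\}$ gives a point $\alpha e_i-\beta e_j$ with $\beta\ge c_i$ and $c_i\alpha\ge c_j\beta$. Then $\alpha\ge c_j$, contrary to (3.3).

Hence $\lfloor w_j\rfloor\ge-c_i$ for all $j\in J$. We also have $\lfloor w_i\rfloor\ge\sum_{l\ne i}c_l\ge1$. Therefore $\lfloor w\rfloor\ne0$ and

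$$c\cdot\lfloor w\rfloor\ \ge\ c_i\sum_{l\ne i}c_l-c_i\sum_{j\in J}c_j\ \ge\ 0 .$$

This contradicts Lemma 3.1(b). □

For unit weights the bound is $n-1$, and it cannot be lowered. Take $0<\varepsilon<1$, all $u_i=n$, $f_1(x)=(1+\varepsilon)x$, $f_i(x)=x$ for $i\ge2$, and

$$D=\Big\{y\ge0\ \Big|\ \sum_iy_i\le(1+\varepsilon)(n-1),\ \ y_i\le1-\varepsilon\ (i\ge2)\Big\}.$$

The only integer optimum is $(n-1,0,\dots,0)$. The continuous optimum has $x'_1=2\varepsilon(n-1)/(1+\varepsilon)$, which tends to $0$ with $\varepsilon$.

We now show that a single edge of larger support destroys proximity.

**Theorem 3.3.** Let $D$ be a down-closed polytope that is not polybasic. For every $c$ and every positive integer $M$ there are bounds $u_i$ and nonnegative nondecreasing affine functions $f_i$ with the following property: $Q$ has a unique optimal solution $x^*$, and $\|x^*-x'\|_\infty=M$ for every optimal solution $x'$ of $Q'$.

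**Proof:** Let $E$ be an edge whose direction $d$ has at least three nonzero components, and let $\bar y$ be its midpoint. If $d_i=0$, put $u_i=0$ and $f_i(0)=\bar y_i$. The corresponding section of $D$ is down-closed in the remaining coordinates and has $E$ as an edge. We may therefore assume that $n\ge3$ and all $d_i\ne0$. Then all $\bar y_i>0$.

Let $\Pi$ be the set of vectors $p$ for which $p\cdot y$ is maximized over $D$ exactly on $E$. It is a nonempty relatively open subset of the hyperplane $p\cdot d=0$. Each $p\in\Pi$ is strictly positive, because $\bar y-\delta e_i\in D\setminus E$ for small $\delta>0$.

Put $v(p)=(p_id_i/c_i)_{i=1}^n$. The vectors $v(p)$ with $p\in\Pi$ fill an open subset of a space of dimension $n-1\ge2$. Hence we can fix $p\in\Pi$ such that $v(p)$ is parallel to no nonzero integer vector in $[-M,M]^n$.

For $q$ near $p$, define

$$u_i=2M,\qquad f_i(x_i)=\bar y_i+\varepsilon c_i(x_i-M)/q_i,\qquad x^*=(M,\dots,M).$$

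Fix a finite system of inequalities describing $D$. Take $\varepsilon>0$ so small that, for all $q$ near $p$ and all $x\in[0,2M]^n$, the vector $f(x)$ is positive and satisfies every inequality that is slack at $\bar y$. The solution $x^*$ is feasible, and

$$c\cdot(x-x^*)=q\cdot(f(x)-\bar y)/\varepsilon .$$

First let $q=p$. A feasible $x$ with $c\cdot x\ge c\cdot x^*$ has $f(x)\in E$, so $x-x^*$ is a multiple of $v(p)$. Thus every integer point $x\ne x^*$ of the box with $c\cdot x\ge c\cdot x^*$ is infeasible. These points are finite in number and $D$ is closed, so they remain infeasible for $q$ near $p$. Choose such a $q$ with $q\cdot d\ne0$. Then $x^*$ is the unique optimal solution of $Q$.

Moving $x$ along $\pm v(q)$ moves $f(x)$ along $\pm d$. This leaves unchanged the left side of every inequality that is tight at $\bar y$. Feasibility is thus preserved as long as $x$ stays in the box. Since $c\cdot v(q)=q\cdot d\neq0$, no interior point of the box is optimal in $Q'$. Every $x'$ therefore has a coordinate equal to $0$ or $2M$. □

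## 4. Supply Networks

Consider a directed graph without loops. Node $v$ has a supply $R_v\ge0$, arc $b$ has a finite capacity $\kappa_b\ge 0$ and a gain $\gamma_b>0$, and each activity is located at a node. The *network polytope* consists of all $y\ge0$ for which there is a flow $0\le\xi\le\kappa$ with

$$\text{(4.1)}\qquad \sum_{i\text{ at }v}y_i+\sum_{b\text{ leaving }v}\xi_b-\sum_{b\text{ entering }v}\gamma_b\xi_b\le R_v\quad\text{for all }v.$$

It is down-closed. We say that $g$ *conforms* to $h$ if $g_ih_i>0$ whenever $g_i\ne0$. The next lemma is a version of the usual decomposition of generalized flows.

**Lemma 4.1.** Let $y,y'$ belong to a network polytope $D$. Then $y'-y$ is a sum of exchange vectors $g^k$ conforming to it, such that $y+\sum_kt_kg^k\in D$ whenever all $t_k\in[0,1]$. In particular, $D$ is polybasic.

**Proof:** Add slack variables to (4.1). Each column of the resulting matrix is a unit vector or an arc column $e_v-\gamma e_{v'}$. Extend $y$ and $y'$ to solutions of this system. Their difference is a sum of conforming kernel vectors of minimal support (Rockafellar [18]). Apart from the equations, the variables are subject only to bounds. Hence adding any fractions of these vectors to the first solution keeps it feasible.

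Let $g$ be a kernel vector of minimal support, and suppose that it uses two unit columns, at nodes $v$ and $v'$. By minimality, the arcs that it uses connect all the nodes that it touches. So they contain a path from $v$ to $v'$, possibly empty, if directions are ignored. Since gains are positive, $e_v-\lambda e_{v'}$ is a combination of the columns of this path for some $\lambda>0$. By minimality, $g$ is a multiple of this dependence. Thus $g$ uses exactly two unit columns, with opposite signs. It follows that the $y$-part of every kernel vector of minimal support is an exchange vector.

Finally, let $[y,y']$ be an edge. The points $y+g^k$ and $y'-g^k$ of $D$ have their midpoint on it. Hence every nonzero $g^k$ is parallel to the edge. □

**Theorem 4.2.** Let $D$ be a network polytope. For every optimal solution $x'$ of $Q'$ there is an optimal solution $x^*$ of $Q$ with

$$\text{(4.2)}\qquad \sum_{i=1}^nc_i|x^*_i-x'_i|<n\Delta(2\Delta+1).$$

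For unit weights, $\|x^*-x'\|_1<3n$.

**Proof:** Use $x^*$, $z$, $B$ and $K$ of Section 3. Apply Lemma 4.1 to $f(x^*)$ and $f(x')$, and divide the $i$-th components by $a_i$ where $a_i>0$. The components with $a_i=0$ vanish, and for each such $i$ we append the vector $z_ie_i$. This expresses $z$ as a sum of conforming exchange vectors $h^k$ such that $\sum_kt_kh^k\in K$ for all $t_k\in[0,1]$.

Since $z-h^k\in K$, Lemma 3.1(a) gives $c\cdot h^k\ge0$. So each $h^k$ with a negative component has the form $\alpha e_i-\beta e_j$ with $c_i\alpha\ge c_j\beta>0$. For these $k$ put

$$v^k=c_je_i-c_ie_j,\qquad\lambda_k=\beta/c_i .$$

Then $v^k$ conforms to $z$, $c\cdot v^k=0$ and $\lambda_kv^k\le h^k$, with equality in the negative component.

Suppose that $\sum_k\lambda_k\ge n$. Proposition 2.3 gives an integer vector $w=\sum_k\eta_kv^k$, which is nonzero by conformity. It lies in $B$ and is at most $\sum_k(\eta_k/\lambda_k)h^k\in K$. As $D$ is down-closed, $w\in K$. But $c\cdot w=0$, contrary to Lemma 3.1(b).

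Hence $\sum_k\lambda_k<n$, and $\sum_{j\in J}c_j|z_j|\le\Delta^2\sum_k\lambda_k<n\Delta^2$. Since $\lfloor x'\rfloor$ is feasible, we also have $c\cdot z<n\Delta$. The left side of (4.2) equals $c\cdot z+2\sum_{j\in J}c_j|z_j|$, and the theorem follows. □

For a general polybasic polytope and unit weights, Theorem 3.2 gives $\|x^*-x'\|_1<n(n-1)$. We do not know whether $O(n)$ holds in that generality.

## 5. Algorithm 1

In this section $D$ is a polymatroid. That is, for each $y\ge0$, all maximal vectors of $\{y'\in D\mid y'\le y\}$ have the same component sum $r(y)$ (Edmonds [5]). The edges of a polymatroid are parallel to vectors $e_i$ or $e_i-e_j$, so it is polybasic (see [7]).

Replace each $f_i$ by its piecewise linear interpolation on the integers. This does not change $Q$, and we denote the new continuous problem by $\hat Q'$. We solve it by combining the greedy method of [5] with nested binary searches like those of the second algorithm in [13].

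For $0\le k<u_i$, the *unit* $\omega=(i,k)$ has size $d_\omega=f_i(k+1)-f_i(k)$. Order the units by nondecreasing $d_\omega/c_i$, breaking ties by $i$ and then by $k$. Let the vector $x^\omega$ count the units of each activity up to and including $\omega$. Define

$$\text{(5.1)}\qquad \tau_\omega=r(f(x^\omega))-r(f(x^\omega-e_i)),$$

and call $\omega$ *complete* if $\tau_\omega=d_\omega$.

**Lemma 5.1.** The complete units of each activity precede its incomplete units. Put $x'_i=k+\tau_\omega/d_\omega$ if $\omega=(i,k)$ is the first incomplete unit of $i$, and $x'_i=u_i$ if there is none. Then $x'$ is optimal in $\hat Q'$.

**Proof:** Start with $y=f(0)$ and scan the units in order. At $\omega=(i,k)$, raise $y_i$ as far as $D$ permits, but by at most $d_\omega$. A blocked coordinate stays blocked, since $D$ is down-closed. After $\omega$, the vector $y$ is therefore maximal in $D$ below $f(x^\omega)$, and its sum is $r(f(x^\omega))$. So the increase at $\omega$ is $\tau_\omega$.

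An incomplete unit has positive size. The later units of the same activity also have positive size, and they receive nothing. This proves the first assertion and shows that the final $y$ is $f(x')$.

Any feasible $x$ spends an amount $s_\omega\in[0,d_\omega]$ on each unit. The sum of these amounts up to $\omega$ is at most $r(f(x^\omega))-\sum_if_i(0)$, with equality for $x'$. The units of size zero are all used by $x'$. The other units contribute $\sum(c_i/d_\omega)s_\omega$ to the objective, and these coefficients are positive and nonincreasing along the order. Summation by parts gives $c\cdot x\le c\cdot x'$. □

**Algorithm 1**

*Step 1:* For each $i$, find its first incomplete unit by binary search, using (5.1).

*Step 2:* Form $x'$ as in Lemma 5.1.

*Step 3:* Restrict each $x_i$ to the integers in $[0,u_i]$ with $|x_i-x'_i|<\sum_{l\neq i}c_l$.

**Theorem 5.2.** Let $D$ be a polymatroid. Algorithm 1 finds an optimal solution of $\hat Q'$ and confines each variable to fewer than $2n\Delta$ values without changing the optimal value of $Q$. It uses $O(n^2(\log N)^2)$ steps and $O(n\log N)$ evaluations of $r$.

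**Proof:** Correctness follows from Lemma 5.1 and Theorem 3.2. There are $O(n\log N)$ tests of completeness. Each needs two values of $r$ and the vector $x^\omega$, which is found by $n$ binary searches. □

## 6. Algorithm 2

Suppose now that there are $m$ funds with given amounts, and that a bipartite graph specifies which fund may pay for which activity. Payments may be split. The payable vectors form a network polytope $D$. It is also a polymatroid, with $r(y)$ the value of a maximum flow, because augmentation never lowers the amount that an activity receives.

We call the system a *window system* if it has the following form. The objects of one kind, called *points*, are numbered $1,\dots,T$. Each object $k=1,\dots,H$ of the other kind, called an *interval*, is adjacent exactly to the points of a nonempty window $[\alpha_k,\beta_k]$. We number the intervals so that $\beta_1\le\dots\le\beta_H$, and add artificial points $0$ and $T+1$.

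If the intervals are the funds, they represent budgets that become available and later expire. If they are the activities, they represent tasks with release dates and deadlines.

Assign a nonnegative amount to each object. The *sweep* is the following form of Glover's rule [9]. All points are initially *open*. At stage $k$, interval $k$ visits the open points of its window from left to right. If its unused amount is at least that of the point, the latter amount is transferred between them and the point is *closed*. Otherwise the whole unused amount of $k$ is transferred and the stage ends. The artificial points are always open.

**Lemma 6.1.** The sweep produces a maximum flow in $O((n+m)^2)$ steps.

**Proof:** The sweep takes the adjacent pairs $(k,t)$ in lexicographic order and gives each as much as possible. Let $\xi$ be the lexicographically largest maximum flow, and suppose that it first differs from the sweep at $(k,t)$. Then $\xi_{kt}$ is the smaller of the two values.

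If $\xi$ saturates $k$, then $\xi_{kt'}>0$ for some $t'>t$. If it saturates $t$, then $\xi_{k't}>0$ for some $k'>k$. Raise $\xi_{kt}$ slightly and lower these entries where needed. If both are lowered, raise $\xi_{k't'}$ as well, which is allowed since $\alpha_{k'}\le t<t'\le\beta_k\le\beta_{k'}$. The new flow is lexicographically larger and its value is no smaller, a contradiction. The time bound is clear. □

The dynamic program below follows the plan of Lawler [15]: intervals are added in order of their right ends, and subproblems are indexed by objective value. Theorem 4.2 is what keeps this index small.

Let $x'$ be the solution given by Algorithm 1, and put $L=4n\Delta^2$. The *offset* of a set of objects under an allocation $x$ is $\sum c_i(x_i-\lfloor x'_i\rfloor)$, summed over the activities in the set. By (4.2), some optimal $x^*$ satisfies

$$\text{(6.1)}\qquad\sum_ic_i\,|x^*_i-\lfloor x'_i\rfloor|\le L .$$

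A *table* is a function from $\{-L,\dots,L\}$ to $\mathbb R\cup\{-\infty\}$. Entries that are not specified are $-\infty$. Put

$$(A\otimes A')(W)=\max_{W_1+W_2=W}\{A(W_1)+A'(W_2)\},$$

and let $Z$ be the table with $Z(0)=0$. The table of a fund holds its amount at offset $0$. The table of activity $i$ holds $-f_i(x_i)$ at offset $c_i(x_i-\lfloor x'_i\rfloor)$, for the integers $x_i\in[0,u_i]$ whose offsets are in range. We denote these tables by $\mu_t$ for points and $\mu'_k$ for intervals.

An object with balance $b$ passes it on by the following rule. A fund passes $b$ if $b\ge0$, and $-\infty$ otherwise. An activity passes $\min\{b,0\}$. Let $\varphi$ be the rule for the points and $\varphi'$ the rule for the intervals. Let $\psi_{kt}=\varphi'$ if $t\le\beta_k$. If $t>\beta_k$, let $\psi_{kt}(b)$ be $0$ for $b\ge0$ and $-\infty$ otherwise. These maps are nondecreasing. They, and all maxima, are applied to tables entrywise.

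Finally, append a dummy interval $H+1$ with window $[1,T]$ and table $Z$. For $0\le s<t\le T+1$ and $k=1,\dots,H+1$, define tables by $G_0(s,s+1)=Z$, $C_k(s,s)=Z$ and

$$\text{(6.2)}\qquad C_k(s,t)=\max_{s\le v<t}\ C_k(s,v)\otimes\varphi\big(G_{k-1}(v,t)\otimes\mu_t\big)\qquad\text{if }\alpha_k\le t\le\beta_k,$$

$$\text{(6.3)}\qquad G_k(s,t)=\begin{cases}\displaystyle\max_{s\le v<t}\ G_{k-1}(v,t)\otimes\psi_{kt}\big(C_k(s,v)\otimes\mu'_k\big)&\text{if }s<\alpha_k\le t,\\[2mm] G_{k-1}(s,t)&\text{otherwise.}\end{cases}$$

The remaining tables are identically $-\infty$.

The *block* of $G_k(s,t)$ consists of the points $s+1,\dots,t-1$ and the intervals $l\le k$ with $s<\alpha_l\le t$. Its *partner* is point $t$. The block of $C_k(s,t)$ consists of the points $s+1,\dots,t$ and the intervals $l<k$ with $s<\alpha_l\le t$. Its partner is interval $k$.

**Lemma 6.2.** If $G_{H+1}(0,T+1)$ is finite at $W$, then $Q$ has a feasible solution of value $c\cdot\lfloor x'\rfloor+W$.

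**Proof:** A *plan* for a block consists of values $x_i$ for its activities and of permitted payments among the block and its partner. No fund of the block may be overdrawn, and each activity of the block must receive at least its cost. We show by induction that every finite entry is the net amount received by the partner in some plan with that offset. This is trivial for the initial tables.

In (6.2) the block is the disjoint union of the two smaller blocks and point $t$. An entry of $G_{k-1}(v,t)\otimes\mu_t$ is the balance of $t$. If $t$ is a fund, this balance must be nonnegative, and it is paid to $k$. If $t$ is an activity, any deficit is paid by $k$. These payments are permitted because $t$ lies in the window of $k$.

In the first case of (6.3), the same reasoning applies to the balance of $k$. It is settled with $t$ if $t\le\beta_k$, and must be nonnegative otherwise. In the second case the block is unchanged.

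The last block contains all objects. Its partner takes part in no payment, and the dummy interval supplies nothing. A plan for it therefore gives a feasible solution. □

**Lemma 6.3.** Let $x^*$ be feasible and satisfy (6.1). Then $G_{H+1}(0,T+1)$ is finite at $c\cdot(x^*-\lfloor x'\rfloor)$.

**Proof:** In this proof each table is read at the offset that $x^*$ gives to its objects. By (6.1), all these offsets are in range.

Run the sweep with the amounts of the funds and the costs $f_i(x^*_i)$. By Lemma 6.1, every activity is fully paid. Let $F_k(t)$ be the total transferred at point $t$ in the first $k$ stages. Put $\sigma=1$ if the intervals are funds, and $\sigma=-1$ otherwise. We claim that for $k\le H$

$$\text{(6.4)}\qquad G_k(s,t)\ge\sigma F_k(t)\quad\text{whenever } s<t \text{ are consecutive open points after stage }k.$$

This is clear for $k=0$. Let $k\ge1$.

*Case 1: $\alpha_k\le s$ or $\alpha_k>t$.* An interval never passes a point that remains open. So stage $k$ does not touch $(s,t]$, and (6.4) follows from the previous stage.

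*Case 2: $s<\alpha_k\le t$.* Let $t_1<\dots<t_h$ be the points of $(s,t)$ closed at stage $k$, and put $t_0=s$. Then $t_0,\dots,t_h,t$ were consecutive open points before that stage. Let $\rho_l\ge0$ be the amount then unused at $t_l$, for $1\le l\le h$. By induction,

$$G_{k-1}(t_{l-1},t_l)\otimes\mu_{t_l}\ge-\sigma\rho_l .$$

Since $\varphi(-\sigma\rho_l)=-\sigma\rho_l$, repeated use of (6.2) gives

$$\text{(6.5)}\qquad C_k(s,t_h)\otimes\mu'_k\ge\sigma\delta,$$

where $\delta\ge0$ is the amount of $k$ minus $\sum_l\rho_l$. By induction we also have $G_{k-1}(t_h,t)\ge\sigma F_{k-1}(t)$.

If $t\le\beta_k$, the sweep transfers $\delta$ at $t$, and $\varphi'(\sigma\delta)=\sigma\delta$. If $t>\beta_k$, then $F_k(t)=F_{k-1}(t)$ and $\delta$ stays unused. In that case either $k$ is a fund or $\delta=0$, so $\psi_{kt}(\sigma\delta)=0$. In both situations (6.3) gives (6.4).

For the dummy interval take $s=0$ and $t=T+1$, and let the $t_l$ be all real points left open. The same computation gives (6.5) with $\delta=-\sum_l\rho_l$. If the points are activities, all $\rho_l$ vanish. Otherwise $\sigma=-1$. Hence $\sigma\delta\ge0$, and the entry is finite by (6.3). □

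**Algorithm 2**

*Step 1* [Continuous problem]: Obtain $x'$ by Algorithm 1, computing $r$ by the sweep.

*Step 2* [Tables]: For $k=1,\dots,H+1$, compute (6.2) in increasing order of $t$, and then (6.3).

*Step 3* [Integer solution]: Take the largest offset at which $G_{H+1}(0,T+1)$ is finite. Trace the maximizing choices back to obtain an allocation.

**Theorem 6.4.** For a window system with $m$ funds, Algorithm 2 finds an optimal solution of $Q$ in $O(n^2(\log N)^2+n^2(n+m)^4\Delta^4)$ steps.

**Proof:** [Correctness] The output is feasible by Lemma 6.2. Its value is optimal by Theorem 4.2 and Lemma 6.3.

[Computational Complexity] Step 1 takes $O(n^2(\log N)^2+n(n+m)^2\log N)$ steps, and the second term is at most $n^2(\log N)^2+(n+m)^4$. Step 2 performs $O((n+m)^4)$ operations on tables, each in $O(L^2)=O(n^2\Delta^4)$ steps. Step 3 takes no longer. □

**Corollary 6.5.** Consider one machine with preemption and $n$ job types. Type $i$ consists of $u_i$ jobs with a common length $p_i>0$, integer weight $c_i\in[1,\Delta]$, release date and later due date. The numbers of jobs of each type in a maximum-weight on-time set can be found in $O(n^6\Delta^4)$ steps.

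**Proof:** The dates divide time into at most $2n-1$ periods. Take these as funds, with their lengths as amounts, and put $f_i(x_i)=p_ix_i$. A selection can be scheduled exactly when $f(x)$ is payable in this window system.

The units of type $i$ are consecutive in the order of Section 5. So $p_ix'_i$ is the increase of $r$ over these units, and Step 1 needs only $n+1$ sweeps and no search. The remaining steps are as in Theorem 6.4. □

Proximity alone does not make $Q$ easy. The next result shows that windows cannot be allowed on both sides in Theorem 6.4 unless P = NP.

**Theorem 6.6.** Suppose that both funds and activities have windows, and that payment is permitted when the windows meet. Then $Q$ is NP-hard, even with linear costs and all $c_i=u_i=1$.

**Proof:** We reduce from PARTITION [8]. Let $w_1,\dots,w_h$ be positive integers with sum $V$, and write $w(S)=\sum_{k\in S}w_k$. For $k=1,\dots,h$ create the following objects.

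| Object | Window | Amount or cost |
|---|---|---|
| fund $X_k$ | $[10k,10k+8]$ | $V$ ($V/2$ if $k=h$) |
| fund $X'_k$ | $[10k+1,10k+2]$ | $V$ |
| fund $Y_k$ | $[10k+3,10k+4]$ | $2V$ |
| activity $A_k$ | $[10k+4,10k+5]$ | $2V+w_k$ |
| activity $A'_k$ | $[10k+2,10k+3]$ | $2V+2w_k$ |
| activity $E_k$ ($k<h$) | $[10k+8,10k+10]$ | $V$ |
| activity $E'_k$ ($k<h$) | $[10k+2,10k+11]$ | $V$ |

Together $A_k$ and $A'_k$ can draw at most $4V$, so they cannot both be chosen. A solution of value $3h-2$ must therefore contain every $E_k$, every $E'_k$, and one of each pair $A_k,A'_k$. Let $S$ be the set of $k$ for which $A_k$ is chosen.

The chosen $A_k$ and all the $E_k$ can use only the funds $X_k$ and the funds $Y_k$ with $k\in S$. This gives $w(S)\le V/2$. Comparing all costs with all funds gives $2V-w(S)\le3V/2$. Hence $w(S)=V/2$.

Conversely, let $w(S)=V/2$. Choose $A_k$ for $k\in S$ and $A'_k$ otherwise, and let $Y_k$ pay $2V$ to the chosen one. For $k\in S$, let $X_k$ pay $w_k$ to $A_k$. Let $E_k$ take $w(S\cap\{1,\dots,k\})$ from $X_{k+1}$ and the rest of its cost from $X_k$. Treat $A'_k$, $E'_k$ and $X'_k$ in the same way, using the complement of $S$ and the numbers $2w_k$. No fund is overdrawn, and the value is $3h-2$. □

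## References

[1] Aliev, I., Averkov, G., Jones, W. and Oertel, T.: Optimal Proximity Bound and Product Function Estimates in Integer Linear Programming. arXiv:2606.13579 (2026).

[2] Ari, C. and Hildebrand, R.: Integer Maximization over $\ell_p$ Balls: Hardness and Exact Algorithms. arXiv:2609.15114 (2026).

[3] Baptiste, P.: An $O(n^4)$ Algorithm for Preemptive Scheduling of a Single Machine to Minimize the Number of Late Jobs. *Operations Research Letters*, Vol. 24 (1999), pp. 175-180.

[4] Cook, W., Gerards, A. M. H., Schrijver, A. and Tardos, É.: Sensitivity Theorems in Integer Linear Programming. *Mathematical Programming*, Vol. 34 (1986), pp. 251-264.

[5] Edmonds, J.: Submodular Functions, Matroids, and Certain Polyhedra. *Combinatorial Structures and Their Applications*, Gordon and Breach, New York, 1970, pp. 69-87.

[6] Eisenbrand, F. and Weismantel, R.: Proximity Results and Faster Algorithms for Integer Programming Using the Steinitz Lemma. *Proceedings of SODA* (2018), pp. 808-816.

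[7] Fujishige, S., Makino, K., Takabatake, T. and Kashiwabara, K.: Polybasic Polyhedra: Structure of Polyhedra with Edge Vectors of Support Size at Most 2. *Discrete Mathematics*, Vol. 280 (2004), pp. 13-27.

[8] Garey, M. R. and Johnson, D. S.: *Computers and Intractability*, Freeman, San Francisco, 1979.

[9] Glover, F.: Maximum Matching in a Convex Bipartite Graph. *Naval Research Logistics Quarterly*, Vol. 14 (1967), pp. 313-316.

[10] Hochbaum, D. S.: Lower and Upper Bounds for the Allocation Problem and Other Nonlinear Optimization Problems. *Mathematics of Operations Research*, Vol. 19 (1994), pp. 390-409.

[11] Hochbaum, D. S. and Shamir, R.: Minimizing the Number of Tardy Job Units under Release Time Constraints. *Discrete Applied Mathematics*, Vol. 28 (1990), pp. 45-57.

[12] Hochbaum, D. S. and Shanthikumar, J. G.: Convex Separable Optimization Is Not Much Harder than Linear Optimization. *Journal of the ACM*, Vol. 37 (1990), pp. 843-862.

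[13] Katoh, N., Ibaraki, T. and Mine, H.: Algorithms for a Variant of the Resource Allocation Problem. *Journal of the Operations Research Society of Japan*, Vol. 22, No. 4 (1979).

[14] Kuhlmann, S. and Xu, L.: Sharp Proximity Bounds for Integer Programs with Few Rows. arXiv:2611.14052 (2026).

[15] Lawler, E. L.: A Dynamic Programming Algorithm for Preemptive Scheduling of a Single Machine to Minimize the Number of Late Jobs. *Annals of Operations Research*, Vol. 26 (1990), pp. 125-133.

[16] Paat, J., Weismantel, R. and Weltge, S.: Distances between Optimal Solutions of Mixed-Integer Programs. *Mathematical Programming*, Vol. 179 (2020), pp. 455-468; arXiv:1801.08751.

[17] Polak, A., Rohwedder, L. and Węgrzycki, K.: Knapsack and Subset Sum with Small Items. *Proceedings of ICALP* (2021).

[18] Rockafellar, R. T.: The Elementary Vectors of a Subspace of $R^N$. *Combinatorial Mathematics and Its Applications*, University of North Carolina Press, Chapel Hill, 1969, pp. 104-127.
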